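\documentclass[reqno,12pt,letterpaper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}

\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\range}{range}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exact frequency criteria for exponential stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a frequency criterion of Popov type that is necessary and sufficient for dimension-free exponential stability, at a prescribed rate, of Lur'e systems whose potential obeys pointwise inequalities. As an application we find in closed form the worst-case rate of an oscillator with arbitrary viscous and Hessian-driven damping in a quasi-strongly convex potential.
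\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

We study the decay of solutions to Lur'e systems with gradient feedback,
\begin{equation}\label{eq:lure}
\dot z = Az + B\nabla f(Cz),
\end{equation}
where $f$ is of class $\mathcal C^1$. As in \cite{Gan}, the system is called $r$-exponentially stable if all solutions satisfy $|z(t)|\le \kappa(|z(0)|)e^{-rt}$ for a continuous increasing $\kappa$ with $\kappa(0)=0$.

Gannot \cite[Lemma 2.19]{Gan} gave a sufficient condition of Popov type for this property. His main application \cite[Theorem 1]{Gan} is that $\ddot q+2\sigma\dot q+\nabla f(q)=0$ is $r$-exponentially stable for every $m$-quasi-strongly convex $f$ provided
\begin{equation}\label{eq:gannot}
r\le 2\sigma/3,\qquad m\ge 2r\sigma-r^2 .
\end{equation}
A sufficient condition does not say whether another argument would yield a better rate, and for a scalar nonlinearity Popov's criterion is known not to be necessary \cite{Pya}.

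In \S\ref{sect:general} we prove a criterion that is exact. The potential may be subject to any regular finite family of linear inequalities between $|y|^2$, $\langle\nabla f(y),y\rangle$, $|\nabla f(y)|^2$ and $f(y)$. This covers sector bounds, quasi-strong convexity, strong quasar-convexity, and the Polyak--{\L}ojasiewicz inequality with an isolated minimizer. Theorem \ref{theo:general} gives the following alternative for each $r>0$, including the critical one. Either a Lyapunov function of the form $\langle Pz,z\rangle+cf(Cz)$ proves $r$-exponential stability for any number of copies of the linear block, or six copies already admit a potential in the class with a strictly slower solution. In \S\ref{sect:hamiltonian} we evaluate the criterion for damped oscillators, and replace \eqref{eq:gannot} by a necessary and sufficient condition valid for every amount of Hessian-driven damping and for a whole scale of hypotheses on $f$.

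The closest earlier exactness results concern convex potentials and Zames--Falb multipliers in discrete time. They are due to Kharitenko and Scherer \cite{KS} and, at the level of rates, to Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT1,PT2}. The idea of turning an infeasible frequency inequality into an orthogonal sum of spirals by a separation argument is found in \cite{PT1,PT2}; see also the rotating cycles of \cite{GTD}. Those papers construct the potential by convex interpolation, which does not apply to the classes considered here. We use instead a corrugation of self-similar functions, in the spirit of convex integration \cite{Gro}.

\subsection{Applications}\label{subsect:applications}

Given $\sigma>0$ and $\tau\ge0$, consider on $\RR^{2d}$ the dissipative Hamiltonian system of \cite{Gan},
\begin{equation}\tag{H}\label{eq:H}
\begin{aligned}
\dot q&=p-\tau\nabla f(q),\\
\dot p&=-2\sigma p-\nabla f(q).
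\end{aligned}
\end{equation}
For $m>0$ and $0\le\gamma<2$, let $\cQ(m,\gamma)$ be the class of $\mathcal C^1$ functions $f$ such that $g(q)=f(q)-\frac m2|q|^2$ satisfies
\[
g(0)=0,\qquad g\ge0,\qquad \langle\nabla g(q),q\rangle\ge\gamma g(q).
\]
Up to additive constants, $\cQ(m,1)$ is the class of $m$-quasi-strongly convex potentials in \cite{Gan} (the notion comes from \cite{NNG}), and $\cQ(m,0)$ consists of all potentials with gradient in the sector $[m,\infty]$. For $0<\gamma\le1$ one obtains the $(\gamma,\mu)$-strongly quasar-convex functions of \cite{HSS}, with $\mu=(2-\gamma)m/\gamma$. Given a rate $r>0$, set
\begin{equation}\label{eq:abn}
\begin{gathered}
n=1+\tau(2\sigma-r),\qquad \theta=\frac{\gamma}{2-\gamma},\\
a=mn-r(2\sigma-r),\qquad b=2(\sigma-r)+m\tau .
\end{gathered}
\end{equation}

\begin{theo}\label{theo:main}
Suppose that
\begin{equation}\label{eq:main}
a,\,b,\,n\ge0,\qquad \sqrt{rn}\le\sqrt{\theta\tau a}+\sqrt{b(r\tau+\theta n)} .
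\end{equation}
Then \eqref{eq:H} is $r$-exponentially stable for every $d$ and every $f\in\cQ(m,\gamma)$. If $\gamma n>0$, then also $f(q(t))=O(e^{-2rt})$.

If \eqref{eq:main} fails, then for each $d\ge2$ there is $f\in\cQ(m,\gamma)$ with Lipschitz gradient such that \eqref{eq:H} has a solution with $|q(t)|=e^{-r't}$ for some $r'<r$.
\end{theo}

For $\tau=0$ and $\gamma=1$, condition \eqref{eq:main} is \eqref{eq:gannot}. This case was already understood. Aujol, Dossal and Rondepierre \cite{ADR} obtained the same rate for the values of $f$ and proved it sharp with non-Lipschitz gradients, and sharpness for $|q|$ on smooth strongly convex functions is \cite[Theorem 3.1]{PT2}; see also \cite{DSZ}. The only positive value of $\tau$ treated in \cite{Gan} is the one in Theorem 5 there, which corresponds to $\gamma=0$ and $b=n=0$.

A little Hessian damping has a large effect. If $\gamma=1$ and $\sigma^2<9m/8$, then the largest $r$ allowed by \eqref{eq:main} is
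\[
r=\frac{2\sigma}3+\frac23\Big(\frac{2\sigma}3\Big(m-\frac{8\sigma^2}9\Big)\Big)^{1/2}\sqrt\tau+O(\tau)\quad\text{as }\tau\to0 .
\]
One can also optimize the viscous damping. To compare with the literature, we use the normalization
\begin{equation}\label{eq:din}
\ddot q+\alpha\dot q+\beta\tfrac{d}{dt}\nabla f(q)+\nabla f(q)=0,
\end{equation}
regarded as a first-order system for $q$ and $p=\dot q+\beta\nabla f(q)$.

\begin{coro}\label{coro:din}
Let $d\ge2$ and $0\le\beta<m^{-1/2}$. The largest $r$ for which some $\alpha>0$ makes \eqref{eq:din} $r$-exponentially stable for all $f\in\cQ(m,1)$ is
\[
r_\beta=\frac{m\beta+\sqrt{m^2\beta^2+8m}}{4}.
\]
It is attained at $\alpha=r_\beta(3+\beta r_\beta)/(1+\beta r_\beta)^2$, and then $f(q(t))=O(e^{-2r_\beta t})$.
\end{coro}

The rate $r_\beta$ increases from $\sqrt{m/2}$, the best value in \eqref{eq:gannot}, towards the optimal linear rate $\sqrt m$. The strongest earlier estimates for \eqref{eq:din} that we know are those of Wang and Peypouquet \cite[Theorems 2, 4 and 6]{WP}. In the present normalization they give at most $\max(\sqrt{m/2},\,m\beta)$, even for strongly convex $f$. This is strictly less than $r_\beta$ whenever $0<\beta<m^{-1/2}$.

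For $\tau=0$ and general $\gamma$, condition \eqref{eq:main} reads $r\le2\gamma\sigma/(2+\gamma)$ and $m\ge2r\sigma-r^2$. (The first threshold appears in \cite[\S3.1]{PT2} for homogeneous $g$.) For strongly quasar-convex functions the best exponent for $f(q(t))$ is therefore $\gamma\sqrt{2\mu/(2-\gamma)}$, to be compared with $\gamma\sqrt\mu$ in \cite{HADR}.

Finite sectors can be handled in the same way. Recall that $\nabla f$ belongs to the sector $[m,L]$ if $\langle\nabla f(q)-mq,\,Lq-\nabla f(q)\rangle\ge0$ for all $q$.

\begin{theo}\label{theo:finite}
Let $\tau=0$, $d\ge2$ and $m<L<\infty$. The system \eqref{eq:H} is $r$-exponentially stable for all $f\in\cQ(m,\gamma)$ with $\nabla f$ in the sector $[m,L]$ if and only if $a\ge0$, $b>0$, and either $r\le\theta b$ or
\[
L-m\le b\zeta_\star+\frac{b(a+b\zeta_\star)}{\min(\zeta_\star,r)},\qquad
\zeta_\star=\max\Big(\frac{\theta a}{r-\theta b},\ \min(\sqrt a,r)\Big).
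\]
When $a=0$ the bound on $L-m$ is understood to be $b^2$.
\end{theo}

For $\gamma=1$ and $r>b$, this bound is that of \cite[Theorem 2]{Gan} if $\sqrt a\ge r-b$, and that of \cite[Theorem 4]{Gan} otherwise. For $\gamma=0$ it is that of \cite[Theorem 3]{Gan} if $m\ge2r\sigma$, and that of \cite[Theorem 4]{Gan} otherwise. Here the new assertions are the converse and the remaining values of $\gamma$. When $\tau>0$ and $L<\infty$ the criterion of \cite{Gan} is no longer exact, as we show in \S\ref{subsect:example}.

\subsection{Notation}
Spaces of matrices carry the Frobenius inner product. On complex vectors we use the real inner product $\langle x,x'\rangle=\Re x^*x'$. For a square matrix $X$, we put $\Re X=(X+X^*)/2$.

\section{Exponential stability}\label{sect:general}

\subsection{The criterion}

Fix $r>0$ and real matrices $A\in\RR^{N\times N}$, $B\in\RR^{N\times M}$, $C\in\RR^{M\times N}$ with $(A,B)$ controllable and $(A,C)$ observable. For each $d\ge1$ we consider \eqref{eq:lure} with $z\in\RR^{N\times d}$ and $f:\RR^{M\times d}\to\RR$. Thus $d$ copies of the linear block are coupled through the potential.

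A \emph{constraint} is an expression
\[
\ell(y,u,v)=\alpha_0|y|^2+\alpha_1\langle u,y\rangle+\alpha_2|u|^2+\alpha_3v
\]
with real coefficients, where $u$ stands for $\nabla f(y)$ and $v$ for $f(y)$. On the quadratic potential $k|y|^2/2$ it takes the value $\hat\ell(k)|y|^2$, where
\[
\hat\ell(k)=\alpha_0+(\alpha_1+\alpha_3/2)k+\alpha_2k^2 .
\]

\begin{defi}
Let $-\infty<m<L\le\infty$. A finite family $\cL$ of constraints is \emph{regular} if
\begin{enumerate}
\item it contains $v-\frac m2|y|^2$, and also $\frac L2|y|^2-v$ when $L<\infty$;
\item for each $\ell\in\cL$, the polynomial $\hat\ell$ is positive on $(m,L)$ and has no double zero at $m$ or $L$.
\end{enumerate}
\end{defi}

Fix a regular family $\cL$. Let $\cF_d$ be the class of $\mathcal C^1$ functions on $\RR^{M\times d}$ such that $f(0)=0$ and $\ell(y,\nabla f(y),f(y))\ge0$ for all $y$ and all $\ell\in\cL$. Call a triple $(y,u,v)$ \emph{strict} if $\ell(y,u,v)>0$ for all $\ell\in\cL$. A \emph{multiplier} is a combination of the members of $\cL$ with nonnegative coefficients, not all zero. Every multiplier inherits property (2).

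A \emph{mode} is a triple $(s,x,u)\in\CC\times\CC^N\times\CC^M$ such that $\Re s=-r$ and $sx=Ax+Bu$. We attach to it
\[
y=Cx,\qquad v=-\langle u,sy\rangle/(2r).
\]
This is the value that a potential must take at $y$ if it is to decay like $e^{-2rt}$ along $e^{st}y$ with gradient $e^{st}u$. The frequency inequality for a multiplier $\ell$ is
\begin{equation}\tag{FDI}\label{eq:FDI}
\ell(y,u,v)\le0\quad\text{for every mode.}
\end{equation}
By controllability, the kernel of $\begin{bmatrix}sI-A&-B\end{bmatrix}$ has dimension $M$ for all $s$, and so depends continuously on $s$. Hence, with $H(s)=C(sI-A)^{-1}B$, condition \eqref{eq:FDI} is equivalent to
\[
\alpha_0H(s)^*H(s)+\Re\Big[\Big(\alpha_1-\frac{\alpha_3s}{2r}\Big)H(s)\Big]+\alpha_2I\le0
\]
at all points of the line $\Re s=-r$ outside the spectrum of $A$.

By a \emph{slow solution} in dimension $d$ we mean a solution of \eqref{eq:lure}, for some $f\in\cF_d$ with Lipschitz gradient, such that $|Cz(t)|=e^{-r't}$ for some $r'<r$. Finally, write $A_k=A+kBC+rI$.

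\begin{theo}\label{theo:general}
Suppose that $\range B$ contains no eigenvector of $A_m$, nor of $A_L$ when $L<\infty$. The following are equivalent.
\begin{enumerate}
\item There is $K>0$ such that for all $d$, all $f\in\cF_d$, and all solutions of \eqref{eq:lure},
\begin{equation}\label{eq:decay}
|z(t)|^2\le Ke^{-2rt}\big(|z(0)|^2+|f(Cz(0))|\big),\qquad t\ge0 .
\end{equation}
\item There is no slow solution in dimension $6$.
\item $A_k$ is Hurwitz for some $k\in(m,L)$, and some multiplier satisfies \eqref{eq:FDI}.
\end{enumerate}
\end{theo}

The hypothesis on $\range B$ follows from observability when $CB=0$, and from controllability when $M=1$ and $N\ge2$. It is used only to prove that (3) implies (1). Note that \eqref{eq:decay} gives $r$-exponential stability.

\subsection{Lyapunov functions}

We use the Kalman--Yakubovich--Popov lemma in the following form (see \cite[Lemma 2.5]{Gan}). Let $(A',B)$ be a real controllable pair and $Q$ a real quadratic form. If the Hermitian extension of $Q$ satisfies $Q(x,u)\le0$ whenever $A'x+Bu=i\omega x$ with $\omega\in\RR$, then there is a real symmetric $P$ such that $2\langle Px,A'x+Bu\rangle+Q(x,u)\le0$ for all $x,u$.

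Constructing a Lyapunov function from this lemma is standard. What needs care is that $P$ may be degenerate at a critical rate.

\begin{prop}\label{prop:sufficient}
In Theorem \ref{theo:general}, (3) implies (1). If the multiplier has $\alpha_3\ne0$, then $|f(Cz(t))|$ also obeys the bound in \eqref{eq:decay}.
\end{prop}

\begin{proof}
Let $\ell$ be the multiplier and set $c=-\alpha_3/(2r)$. On a mode, the form $c\langle u,C(Ax+Bu)\rangle+\ell(Cx,u,0)$ equals $\ell(y,u,v)$. The KYP lemma with $A'=A+rI$ therefore provides $P$ such that
\[
\Lambda(x,u)=2\langle Px,(A+rI)x+Bu\rangle+c\langle u,C(Ax+Bu)\rangle+\ell(Cx,u,0)\le0 .
\]
Summing over columns, the same holds for matrices with $d$ columns. Put $V(z)=\langle Pz,z\rangle+cf(Cz)$. Along a solution, with $y=Cz$,
\begin{equation}\label{eq:lyap}
\dot V+2rV=\Lambda(z,\nabla f(y))-\ell(y,\nabla f(y),f(y))\le0 .
\end{equation}
It remains to show that $V$ controls $z$.

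Set $P_k=P+\frac{ck}2C^*C$. Expanding $\Lambda$ gives
\begin{multline}\label{eq:shift}
\Lambda(x,kCx+\rho)=2\langle P_kx,A_kx+B\rho\rangle+c\langle\rho,C(A_kx+B\rho)\rangle\\
+\hat\ell(k)|Cx|^2+\hat\ell'(k)\langle\rho,Cx\rangle+\alpha_2|\rho|^2 .
\end{multline}
Suppose $k\in[m,L]$ is finite and $P_kx=0$. At $(x,\rho)=(x,0)$ the right side of \eqref{eq:shift} equals $\hat\ell(k)|Cx|^2\ge0$. Since the form is nonpositive, this point is a maximum, and the derivatives in $x$ and $\rho$ vanish there. Thus
\begin{equation}\label{eq:kernel}
\hat\ell(k)Cx=0,\qquad P_kA_kx=0,\qquad C\big(cA_k+\hat\ell'(k)I\big)x=0 .
\end{equation}
For $k\in(m,L)$ it follows that $\ker P_k$ is an $A_k$-invariant subspace of $\ker C$, so it is trivial by observability. For the value of $k$ at which $A_k$ is Hurwitz, the inequality $\langle P_kx,A_kx\rangle\le0$ implies $P_k\ge0$. By continuity, $P_k>0$ for all $k\in(m,L)$. In particular $c\ge0$ if $L=\infty$.

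If $c=0$, then $P>0$ and we are done. Otherwise take $k=m$ if $c>0$, and $k=L$ if $c<0$. Then $P_k\ge0$ and
\begin{equation}\label{eq:Vsplit}
V(z)=\langle P_kz,z\rangle+|c|\,\big|f(Cz)-\tfrac k2|Cz|^2\big| .
\end{equation}
If $P_k>0$, then \eqref{eq:decay} follows from \eqref{eq:lyap}. So assume that $\cN=\ker P_k$ is nontrivial. The map $C$ is injective on $\cN$, because a vector in $\cN\cap\ker C$ is annihilated by every $P_{k'}$. Hence \eqref{eq:kernel} shows that $\hat\ell(k)=0$ and
\[
A_k|_{\cN}=-\xi I,\qquad \xi=\hat\ell'(k)/c .
\]
The zero of $\hat\ell$ at $k$ is simple and $\hat\ell>0$ on $(m,L)$, so $\xi>0$ in both cases.

The hypothesis on $\range B$ now gives $\cN\cap\range B=\{0\}$. Choose a projection $\Pi$ onto $\cN$ with $\Pi B=0$, and put $x(t)=e^{rt}z(t)$. Since $P_k$ is positive definite on $\ker\Pi$, \eqref{eq:lyap} and \eqref{eq:Vsplit} bound $|(I-\Pi)x(t)|^2$ by a constant times $V(z(0))$. The columns of $\dot x-A_kx$ lie in $\range B$, so
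\[
\tfrac{d}{dt}\Pi x=-\xi\,\Pi x+\Pi A_k(I-\Pi)x .
\]
Variation of constants bounds $\Pi x(t)$ and proves \eqref{eq:decay}. None of the constants depends on $d$ or $f$. The last assertion follows from \eqref{eq:Vsplit}.
\end{proof}

\subsection{Self-similar potentials}

Let $E$ be a Euclidean space with unit sphere $\Sigma$, and let $\Omega$ be a skew-symmetric operator on $E$. Put $D=\Omega-rI$ and $T_t=e^{tD}$. Since $|T_ty|=e^{-rt}|y|$, each nonzero orbit crosses $\Sigma$ exactly once.

Call $f$ \emph{self-similar} if it is smooth away from the origin, $f(0)=0$, and $f(T_ty)=e^{-2rt}f(y)$. Differentiating this identity gives
\begin{equation}\label{eq:equivariant}
\nabla f(T_ty)=T_t\nabla f(y),\qquad \nabla^2f(T_ty)=e^{t\Omega}\,\nabla^2f(y)\,e^{-t\Omega}.
\end{equation}
Thus $f$ is $\mathcal C^1$ on $E$ with Lipschitz gradient, and each $\ell(y,\nabla f(y),f(y))$ has constant sign along orbits. We say that $f$ is \emph{strict} if $(y,\nabla f(y),f(y))$ is strict for all $y\in\Sigma$. A strict self-similar function satisfies all the constraints everywhere.

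The next lemma changes the gradient at one point by a large amount without leaving the class.

\begin{lemm}\label{lemm:corrugation}
Let $f_0$ be self-similar and strict. Let $y_0\in\Sigma$, and let $\delta\in E$ be orthogonal to $Dy_0$. If $(y_0,\nabla f_0(y_0)+\lambda\delta,f_0(y_0))$ is strict for all $\lambda\in[0,1]$, then there is a strict self-similar $f_1$ such that
\[
f_1(y_0)=f_0(y_0),\qquad \nabla f_1(y_0)=\nabla f_0(y_0)+\delta .
\]
\end{lemm}

\begin{proof}
Let $\pi(y)=T_{r^{-1}\log|y|}\,y$ be the projection onto $\Sigma$ along orbits. Its differential at $y_0$ is $\eta\mapsto\eta+r^{-1}\langle y_0,\eta\rangle Dy_0$. The function $h(y)=\langle\delta,\pi(y)-y_0\rangle$ is therefore constant on orbits and satisfies $h(y_0)=0$ and $\nabla h(y_0)=\delta$.

Choose a smooth $\chi:\Sigma\to[0,1]$ with $\chi(y_0)=1$. If its support is small enough, then all the triples
\begin{equation}\label{eq:compact}
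\big(y,\ \nabla f_0(y)+\lambda\chi(y)\nabla h(y),\ f_0(y)\big),\qquad y\in\Sigma,\quad\lambda\in[0,1],
\end{equation}
are strict. For $\varepsilon>0$ define the self-similar function
\[
f_1(y)=f_0(y)+\varepsilon|y|^2\chi(\pi(y))\arctan\big(h(y)/\varepsilon\big).
\]
It has the required value and gradient at $y_0$. Uniformly on $\Sigma$,
\[
f_1=f_0+O(\varepsilon),\qquad \nabla f_1=\nabla f_0+\frac{\chi\nabla h}{1+h^2/\varepsilon^2}+O(\varepsilon).
\]
The triples \eqref{eq:compact} form a compact set and strictness is an open condition. So $f_1$ is strict for small $\varepsilon$.
\end{proof}

\begin{lemm}\label{lemm:realize}
Assume that $\dim E\ge4$, or that $\alpha_2\le0$ for all $\ell\in\cL$. If $(y,u,v)$ is strict, $|y|=1$, and $\langle u,Dy\rangle=-2rv$, then there is a strict self-similar $f$ with $\nabla f(y)=u$.
\end{lemm}

\begin{proof}
Strictness gives $k=2v\in(m,L)$. The function $f_0=\frac k2|\cdot|^2$ is self-similar and strict, with value $v$ and gradient $u_0=ky$ at $y$. Both $u_0$ and $u$ belong to the set
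\[
U=\{u'\in E:\ \langle u',Dy\rangle=-2rv\text{ and }(y,u',v)\text{ is strict}\},
\]
which is relatively open in an affine hyperplane.

We claim that $u_0$ and $u$ are joined by a path in $U$. If $\alpha_2\le0$ for all $\ell\in\cL$, then $U$ is convex. If $\dim E\ge4$, take a unit vector $e$ orthogonal to $y$, $\Omega y$ and $u$, and set
\[
u_\lambda=(1-\lambda)u_0+\lambda u+\sqrt{\lambda(1-\lambda)}\,|u-u_0|\,e,\qquad0\le\lambda\le1 .
\]
Then $\langle u_\lambda,Dy\rangle$ is constant, while $\langle u_\lambda,y\rangle$ and $|u_\lambda|^2$ are affine in $\lambda$. Hence $u_\lambda\in U$, proving the claim.

Since $U$ is relatively open, the path can be taken polygonal. Starting from $f_0$, apply Lemma \ref{lemm:corrugation} once for each edge.
\end{proof}

\subsection{Slow solutions}

We say that modes $(s_j,x_j,u_j)$, $1\le j\le J$, are \emph{jointly strict} if $\sum_j\ell(y_j,u_j,v_j)>0$ for every $\ell\in\cL$.

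\begin{lemm}\label{lemm:slow}
Let $d\ge2$. Assume that $d\ge4$, or that $\alpha_2\le0$ for all $\ell\in\cL$. There is a slow solution in dimension $d$ in each of the following cases.
\begin{enumerate}
\item There are $J$ jointly strict modes, where $2J\le d$.
\item $A_k$ fails to be Hurwitz for some $k\in(m,L)$.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) The kernel of $\begin{bmatrix}sI-A&-B\end{bmatrix}$ depends continuously on $s$. We may therefore perturb the given modes to jointly strict modes for a rate $r'\in(0,r)$. Write $s_j=-r'+i\omega_j$ for the new exponents.

Form real matrices $x$ and $u$ with $d$ columns, where columns $2j-1$ and $2j$ are the real and imaginary parts of $x_j$ and $u_j$, and any remaining columns vanish. Let $\Omega$ act on the $j$th pair of columns as multiplication by $i\omega_j$, and by zero on the rest. It is skew-symmetric and commutes with left multiplication by $A$, $B$ and $C$. With $D=\Omega-r'I$, $y=Cx$ and $v=\sum_jv_j$, we have
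\[
Dx=Ax+Bu,\qquad\langle u,Dy\rangle=-2r'v,
\]
and $(y,u,v)$ is strict. If $y$ were zero, then $v=0$, contradicting $v>\frac m2|y|^2$. So we may rescale to $|y|=1$.

Lemma \ref{lemm:realize}, applied with $r'$ in place of $r$, gives $f\in\cF_d$ with Lipschitz gradient. By \eqref{eq:equivariant}, $\nabla f(e^{tD}y)=e^{tD}u$. Hence $z(t)=e^{tD}x$ solves \eqref{eq:lure}, and $|Cz(t)|=e^{-r't}$.

(2) Let $x$ be an eigenvector of $A+kBC$ whose eigenvalue satisfies $\Re s\ge-r$. By observability we can normalize $|Cx|=1$. If $\Re s>-r$, the real and imaginary parts of $e^{st}x$ form a slow solution for the potential $k|y|^2/2$. If $\Re s=-r$, then $(s,x,kCx)$ is a mode with $v=k/2$. Each $\ell\in\cL$ takes the value $\hat\ell(k)>0$ on it, so (1) applies.
\end{proof}

\begin{lemm}\label{lemm:alternative}
If no multiplier satisfies \eqref{eq:FDI}, then there are three jointly strict modes.
\end{lemm}

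\begin{proof}
The modes with $(x,u)\ne0$ form the complement of the zero section in a complex vector bundle over a line, which is a connected set. By observability they have $(y,u)\ne0$. Hence
\[
\Gamma=\big\{(|y|^2,\langle u,y\rangle,|u|^2,v):\ (s,x,u)\text{ is a mode with }|y|^2+|u|^2=1\big\}
\]
is a connected subset of a three-dimensional affine space.

Regard the constraints as linear forms on $\RR^4$, and let $W\subset\RR^{\cL}$ be the image of the convex hull of $\Gamma$ under these forms. If $W$ missed the open positive orthant, a separating hyperplane would give a nonzero vector of nonnegative weights whose pairing with $W$ is nonpositive. That is a multiplier satisfying \eqref{eq:FDI}. So all the constraints are positive at some point of the convex hull of $\Gamma$.

By the Fenchel--Bunt theorem \cite[Theorem III.1.3.7]{HL}, a point in the convex hull of a connected subset of $\RR^3$ is a convex combination of three of its points. Multiply the three corresponding pairs $(x,u)$ by the square roots of the weights.
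\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:general}]
Clearly (1) implies (2). Lemmas \ref{lemm:slow} and \ref{lemm:alternative} show that (2) implies (3). The remaining implication is Proposition \ref{prop:sufficient}.
\end{proof}

\section{Dissipative Hamiltonian systems}\label{sect:hamiltonian}

\subsection{Preliminaries}

The system \eqref{eq:H} has the form \eqref{eq:lure} with
\[
A=\begin{bmatrix}0&1\\0&-2\sigma\end{bmatrix},\qquad B=\begin{bmatrix}-\tau\\-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
This block is controllable and observable, and $M=1$, $N=2$, so Theorem \ref{theo:general} applies. Put $\tilde u=u-my$ and $\tilde v=v-\frac m2|y|^2$. The class $\cQ(m,\gamma)$ is defined by the constraints
\begin{equation}\label{eq:family}
\tilde v,\qquad\langle\tilde u,y\rangle-\gamma\tilde v .
\end{equation}
If $\nabla f$ also lies in the sector $[m,L]$ with $l=L-m<\infty$, we add
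\begin{equation}\label{eq:familyfinite}
\tfrac l2|y|^2-\tilde v,\qquad l\langle\tilde u,y\rangle-|\tilde u|^2 .
\end{equation}
The second of these is the sector condition, and the first follows from it by integrating along rays. The polynomials $\hat\ell$ are positive multiples of $k-m$, $L-k$ or $(k-m)(L-k)$, so both families are regular. Every constraint has $\alpha_2\le0$.

Up to a complex factor, the mode at $s=-r+i\omega$ is $x=(1+\tau(s+2\sigma),\,s)$ and $u=-s(s+2\sigma)$. With $w=\omega^2$ and the notation \eqref{eq:abn},
\[
y=n+i\tau\omega,\qquad\tilde u=w-a-ib\omega .
\]
Since $\tilde v=-\langle\tilde u,sy\rangle/(2r)$, we find
\begin{equation}\label{eq:modedata}
\langle\tilde u,y\rangle=S,\qquad2\tilde v=S+R/r,\qquad|\tilde u|^2=(w-a)^2+b^2w,
\end{equation}
where
\[
S=n(w-a)-b\tau w,\qquad R=w\big(\tau(w-a)+bn\big).
\]
Finally, the characteristic polynomial of $A_k$ is
\begin{equation}\label{eq:charpoly}
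\lambda^2+\big(b+\tau(k-m)\big)\lambda+a+n(k-m),
\end{equation}
so $A_k$ is Hurwitz exactly when the last two coefficients are positive.

\subsection{Proof of Theorem \ref{theo:main}}

For $\vartheta\ge0$ define
\begin{equation}\label{eq:F1}
F_\vartheta(w)=\vartheta R-rS=(\vartheta\tau w-rn)(w-a)+b(r\tau+\vartheta n)w .
\end{equation}
If $\gamma'=2\vartheta/(1+\vartheta)$, then by \eqref{eq:modedata},
\begin{equation}\label{eq:multiplier}
\langle\tilde u,y\rangle-\gamma'\tilde v=-\frac{F_\vartheta(w)}{r(1+\vartheta)} .
\end{equation}
Here $\vartheta=\theta$ corresponds to $\gamma'=\gamma$, and for $0\le\vartheta\le\theta$ the left side is a multiplier for \eqref{eq:family}. When $a,n\ge0$, completing the square gives
\begin{equation}\label{eq:F2}
F_\vartheta(w)=\big(\sqrt{\vartheta\tau}\,w-\sqrt{rna}\big)^2+w\Big[b(r\tau+\vartheta n)-\big(\sqrt{rn}-\sqrt{\vartheta\tau a}\big)^2\Big].
\end{equation}

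Suppose that \eqref{eq:main} holds. We first check that $A_k$ is Hurwitz for $k>m$. If $\tau=0$, then $n=1$ and $r\le\theta b$, so $b>0$. If $\tau>0$, it suffices to note that $n=0$ forces $r>2\sigma$, and hence $a>0$. In both cases the coefficients in \eqref{eq:charpoly} are positive.

Now let $\vartheta$ be the largest number in $[0,\theta]$ with $\vartheta\tau a\le rn$. If $\vartheta=\theta$, the bracket in \eqref{eq:F2} is nonnegative by \eqref{eq:main}. If $\vartheta<\theta$, then $\vartheta\tau a=rn$ and the bracket is again nonnegative. So the multiplier \eqref{eq:multiplier} satisfies \eqref{eq:FDI}, and Proposition \ref{prop:sufficient} gives stability. If $\gamma n>0$, then $\vartheta>0$ and $\alpha_3=-\gamma'\ne0$, which gives the bound on $f(q(t))$.

Suppose instead that \eqref{eq:main} fails. If one of $a,b,n$ is negative, then \eqref{eq:charpoly} has a negative coefficient for some $k>m$, and Lemma \ref{lemm:slow}(2) applies. Otherwise $rn>\theta\tau a$, and the bracket in \eqref{eq:F2} is negative for $\vartheta=\theta$. Since
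\[
\inf_{w>0}\ w^{-1}\big(\sqrt{\theta\tau}\,w-\sqrt{rna}\big)^2=0,
\]
there is $w>0$ with $F_\theta(w)<0$. For $0\le w\le a$ both terms on the right of \eqref{eq:F1} are nonnegative, so this $w$ exceeds $a$. Consequently $R\ge0$ and $rS>\theta R\ge0$, whence $\tilde v>0$ by \eqref{eq:modedata}. Together with \eqref{eq:multiplier}, this shows that both constraints \eqref{eq:family} are positive on a single mode. Lemma \ref{lemm:slow}(1) gives a slow solution for every $d\ge2$. \qed

\subsection{Proof of Corollary \ref{coro:din}}

The number $r_\beta$ is the positive root of $2r^2=m(1+\beta r)$. Since $m\beta^2<1$, we have $m\beta<r_\beta<\sqrt m$.

If $\alpha\beta\ge1$, take $f=\frac m2|q|^2$. The characteristic polynomial $s^2+(\alpha+m\beta)s+m$ equals $m(1-\alpha\beta)\le0$ at $s=-m\beta$. It thus has a real root $s\ge-m\beta$, and the rate is at most $m\beta$.

If $\alpha\beta<1$, then \eqref{eq:din} is \eqref{eq:H} with potential $(1-\alpha\beta)f$, $2\sigma=\alpha$ and $\tau=\beta/(1-\alpha\beta)$. Now
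\[
a=r^2-\alpha r+m(1-\beta r),\qquad b=\alpha-2r+m\beta,
\]
and \eqref{eq:main} becomes
\begin{equation}\label{eq:dincond}
a,\,b\ge0,\qquad\beta r\le1,\qquad\sqrt{r(1-\beta r)}\le\sqrt{\beta a}+\sqrt b .
\end{equation}
Since $a+rb=m-r^2$, the Cauchy--Schwarz inequality gives
\[
r(1-\beta r)\le(\beta+1/r)(m-r^2).
\]
This simplifies to $2r^2\le m(1+\beta r)$, so $r\le r_\beta$.

Conversely, take $r=r_\beta$ and the stated $\alpha$, and put $x=\beta r<1$. Then
\[
\alpha\beta=\frac{x(3+x)}{(1+x)^2}<1,\qquad a=\frac{r^2x(1-x)}{(1+x)^2},\qquad b=\frac{r(1-x)}{(1+x)^2}.
\]
Thus \eqref{eq:dincond} holds, with equality in its last part. Since $n>0$, Theorem \ref{theo:main} also gives the bound on $f(q(t))$. \qed

\subsection{Proof of Theorem \ref{theo:finite}}

By \eqref{eq:charpoly} and Lemma \ref{lemm:slow}(2), the conditions $a\ge0$ and $b>0$ are necessary. Assume them, so that $A_k$ is Hurwitz for $k\in(m,L)$.

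Since $\tau=0$, we have $y=1$. Write $w=a+b\zeta$. By \eqref{eq:modedata}, the constraints \eqref{eq:family} and \eqref{eq:familyfinite} are positive multiples of
\begin{equation}\label{eq:four}
\zeta+\frac wr,\qquad(r-\theta b)\zeta-\theta a,\qquad l-b\zeta-\frac{bw}r,\qquad l\zeta-b\zeta^2-bw .
\end{equation}
All four are concave functions of $w\ge0$. By Jensen's inequality, if several modes are jointly strict, then so is the single mode whose $w$ is their weighted mean. Lemmas \ref{lemm:slow} and \ref{lemm:alternative} and Proposition \ref{prop:sufficient} therefore show that stability holds if and only if no $w\ge0$ makes all of \eqref{eq:four} positive.

Positivity of the third and fourth expressions forces $\zeta>0$: for $\zeta\le0$ the fourth is nonpositive. When $\zeta>0$, the first is automatically positive. So all four are positive precisely when
\[
\zeta>0,\qquad(r-\theta b)\zeta>\theta a,\qquad l>\Phi(\zeta):=b\zeta+\frac{b(a+b\zeta)}{\min(\zeta,r)} .
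\]
If $r\le\theta b$ there is no such $\zeta$. Otherwise there is none if and only if $l$ is at most the infimum of $\Phi$ over $\zeta>\theta a/(r-\theta b)$. The function $\Phi$ decreases up to $\min(\sqrt a,r)$ and increases afterwards. The infimum is therefore $\Phi(\zeta_\star)$ if $a>0$, and $\Phi(0+)=b^2$ if $a=0$. \qed

\subsection{An example with negative Popov coefficient}\label{subsect:example}

The multipliers in \cite[Lemma 2.19]{Gan} are combinations of \eqref{eq:familyfinite} and $\langle\tilde u,y\rangle-\tilde v$. They omit the constraint $\tilde v$, which allows the coefficient $c$ of $f$ in the Lyapunov function to be negative. Such coefficients are classical for $r=0$, and they cannot be dispensed with for $r>0$.

Take $\sigma=1/2$, $\tau=1$, $m=4$, $L=5$ and $r=5/2$, so that $n=-1/2$, $a=7/4$, $b=0$ and $l=1$. By \eqref{eq:modedata},
\[
l\langle\tilde u,y\rangle-|\tilde u|^2=\big(\tfrac74-w\big)\big(w-\tfrac54\big)=-5\tilde v,\qquad\langle\tilde u,y\rangle=\tfrac12\big(\tfrac74-w\big).
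\]
At $w=3/2$ the three constraints used in \cite{Gan} are all positive, so no nonzero nonnegative combination of them satisfies \eqref{eq:FDI}. On the other hand, the multiplier $l\langle\tilde u,y\rangle-|\tilde u|^2+5\tilde v$ vanishes on every mode, and $A_k$ is Hurwitz for $4<k<5$. By Theorem \ref{theo:general}, \eqref{eq:H} is $5/2$-exponentially stable whenever $\nabla f$ lies in the sector $[4,5]$. This is the exact rate of the quadratic potential $2|q|^2$.

\begin{thebibliography}{HADR}

\bibitem[ADR]{ADR}
J.-F. Aujol, Ch. Dossal, and A. Rondepierre.
\newblock Convergence rates of the heavy ball method for quasi-strongly convex optimization.
\newblock {\em SIAM Journal on Optimization}, 32(3), 2022.

\bibitem[DSZ]{DSZ}
P. Dobson, J.~M. Sanz-Serna, and K.~C. Zygalakis.
\newblock On the connections between optimization algorithms, Lyapunov functions, and differential equations: theory and insights.
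\newblock arXiv:2305.08658, 2023.

\bibitem[Gan]{Gan}
O. Gannot.
\newblock Frequency criteria for exponential stability.
\newblock arXiv:1910.10855, 2019.

\bibitem[Gro]{Gro}
M. Gromov.
\newblock {\em Partial differential relations}.
\newblock Springer-Verlag, 1986.

\bibitem[GTD]{GTD}
B. Goujaud, A. Taylor, and A. Dieuleveut.
\newblock Provable non-accelerations of the heavy-ball method.
\newblock arXiv:2307.11291, 2023.

\bibitem[HADR]{HADR}
J. Hermant, J.-F. Aujol, Ch. Dossal, and A. Rondepierre.
\newblock Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case.
\newblock arXiv:2405.19809, 2024.

\bibitem[HL]{HL}
J.-B. Hiriart-Urruty and C. Lemar\'echal.
\newblock {\em Convex analysis and minimization algorithms I}.
\newblock Springer-Verlag, 1993.

\bibitem[HSS]{HSS}
O. Hinder, A. Sidford, and N. Sohoni.
\newblock Near-optimal methods for minimizing star-convex functions and beyond.
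\newblock In {\em Conference on Learning Theory}, 2020.

\bibitem[KS]{KS}
A. Kharitenko and C.~W. Scherer.
\newblock On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities.
\newblock arXiv:2210.14992, 2022.

\bibitem[NNG]{NNG}
I. Necoara, Yu. Nesterov, and F. Glineur.
\newblock Linear convergence of first order methods for non-strongly convex optimization.
\newblock {\em Mathematical Programming}, 175:69--107, 2019.

\bibitem[PT1]{PT1}
D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}.
\newblock Two answers on heavy-ball dynamics.
\newblock arXiv:2610.09912, 2026.

\bibitem[PT2]{PT2}
D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}.
\newblock Exact (non-)accelerations of heavy-ball discretizations.
\newblock arXiv:2611.13584, 2026.

\bibitem[Pya]{Pya}
E.~S. Pyatnitskii.
\newblock Existence of absolutely stable systems for which the Popov criterion fails.
\newblock {\em Automation and Remote Control}, 34, 1973.

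\bibitem[WP]{WP}
Z. Wang and J. Peypouquet.
\newblock A unified analysis on the speedup of accelerated gradient methods: an inertial dynamics approach.
\newblock arXiv:2502.16953, 2025.

\end{thebibliography}

\end{document}
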